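# Speedup Two Is Not Enough: An Ω(1/√ε) Lower Bound for Single-Path Scheduling in Two-Tiered Reconfigurable Datacenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-tiered reconfigurable datacenter, a packet can be sent over any of several transmitter-receiver pairs. Kulkarni, Schmid and Schmidt gave an online algorithm for weighted latency that uses one pair per packet and is $O(1/\varepsilon)$-competitive with speedup $2+\varepsilon$. We show that every randomized online algorithm that uses a bounded number of pairs per packet has competitive ratio $\Omega(1/\sqrt{\varepsilon})$ with speedup $2+\varepsilon$, as $\varepsilon\to0$. This holds even if the algorithm may postpone its choices and share ports arbitrarily in continuous time. For such algorithms, a bounded ratio is therefore possible exactly when the speedup is strictly larger than two, and the ratio must grow polynomially near this threshold. We also show that the ratio of the known algorithm is $\Theta(1/\varepsilon)$. Our instances are built from mirrored random walks.

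## I. Introduction

Optical interconnects let a datacenter rewire its racks in response to traffic. In architectures such as ProjecToR [4], a rack owns several lasers and photodetectors, so many links may connect the same two racks. A scheduler must then decide, without knowing future traffic, which link carries each packet and when that link is active.

Kulkarni, Schmid and Schmidt [1] formalized this problem and combined a greedy dispatcher with a stable-matching scheduler. For every $\varepsilon>0$, the weighted latency of their algorithm is at most $2(2/\varepsilon+1)$ times that of an offline optimum that is $2+\varepsilon$ times slower. They asked whether this bicriteria guarantee is optimal and what randomization can achieve.

This paper studies what happens as $\varepsilon$ tends to zero. There is some reason to hope that the ratio could stay bounded, because in a classic switch a speedup of exactly two suffices to emulate output queueing [3]. We show that it cannot, if packets have to be committed to links.

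### A. Our Contribution

Call an algorithm *$m$-path* if it sends each packet over at most $m$ different edges, which it may choose at any time. The algorithm of [1] is $1$-path. It also has *immediate dispatch*: it chooses the edge when the packet arrives. We prove the following against an oblivious adversary.

- For fixed $m$ and all sufficiently small $\varepsilon$, every randomized $m$-path algorithm with speedup $2+\varepsilon$ has ratio $\Omega(1/\sqrt\varepsilon)$. With speedup at most $2$, its ratio is unbounded. The instances use two packet weights and many link delays (Theorem 1).
- With speedup below $2$, the ratio of such algorithms is unbounded even for unit weights. For immediate dispatch, the $\Omega(1/\sqrt\varepsilon)$ bound also holds with unit delays and general weights (Theorem 2).
- The algorithm of [1] has ratio $\Omega(1/\varepsilon)$, and no other deterministic dispatcher does better with its scheduler (Theorem 3).

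The best ratio of an $m$-path algorithm thus lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$. We do not close this gap, but we show that the exponent $1/2$ is the limit of our method. Our networks are very large and depend on $\varepsilon$. We claim nothing about algorithms that split a packet over unboundedly many edges.

### B. Overview of the Construction and Techniques: Lower Bounds via Prices

We give each port a price in $[0,1]$ that changes over time. Suppose that work can be sent only when the prices at its two ends add up to at least $1$. An algorithm with speed $s$ can then do at most $s$ times as much work as there is total price. We use this observation in three steps.

First, we build a *pattern* of jobs that fits on every port separately, although its work is almost twice its total price. The price of a port is the final position of a random walk in $[0,1]$, whose steps correspond to finer and finer time scales. The two ends of a job follow mirrored walks. The factor two arises because a walk that starts at $q<1/2$ has mean $q$ but reaches $1/2$ with probability $2q$.

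Second, we use the two tiers to hide a good schedule. Each packet gets many candidate edges. On one of them, the time slots reserved for the packet at the two ends coincide for long enough to send it. The offline solution knows this edge, and an online algorithm is unlikely to find it.

Third, we add *anchors*, which are pairs of ports whose prices always add up to $1$. A packet committed to an anchor can advance only by using up spare speed. Placing a $1/n$ fraction of the price on anchors lowers the factor two by only $O(1/n^2)$. With $n\approx1/\sqrt\varepsilon$, these packets advance at rate $O(\sqrt\varepsilon)$.

### C. Organization

Section II fixes the model. Section III constructs the instances, and Section IV analyzes them. Section V discusses earlier work, and Section VI concludes.

## II. Model

We use the networks of [1]. Each transmitter is attached to one source, and each receiver to one destination. Transmitters and receivers are called *ports*. An edge $e$ joins a transmitter to a receiver and has an integer delay $d(e)\ge1$. We need no fixed links, and all attachments have delay zero.

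A packet $p$ has a weight $w_p$, an arrival time $a_p$, a source and a destination. It may use the set $E_p$ of all edges from the transmitters of its source to the receivers of its destination.

A *schedule with speed $s$* gives $p$ a work rate $z_{p,e}(\tau)\ge0$ on each edge $e\in E_p$ at each real time $\tau\ge a_p$. The rates at any port sum to at most $s$, and $\sum_e\int z_{p,e}(\tau)/d(e)\,d\tau=1$ for every packet. The cost is the weighted fractional latency
$$\sum_p\sum_{e\in E_p}\frac{w_p}{d(e)}\int(\tau-a_p)\,z_{p,e}(\tau)\,d\tau .$$

The online algorithm ALG has speed $s$ and knows the network. Its rates before time $\tau$ depend only on its coins and on the packets that arrive before $\tau$. OPT has speed $1$. The competitive ratio is the supremum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over all networks and inputs.

In Theorems 1 and 2, our offline schedules use one edge per packet and one matching per unit step. We charge each of their packets in full until it completes. These theorems therefore also hold for non-fractional latency.

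In [1], the algorithm instead runs in unit steps at speed $1$. The benchmark is a linear program with speed $1/s$, which charges a fraction sent over $e$ in step $\tau$ the latency $\tau+d(e)-a_p$. Our bounds carry over with a loss of at most a factor $2$, as follows.

Our proofs allow $s$ to be rounded up to a rational $s_1/s_2\ge1$. Multiply all arrival times by $s_1$ and all delays by $s_2$. Stretching time by $s_1$ turns schedules with speeds $s$ and $1$ into schedules with speeds $1$ and $1/s$, and conversely, and it multiplies all costs by $s_1$. The extra term $d(e)$ is at most the time that the packet needs to complete.

## III. Hard Instances

### A. Patterns

A pattern of depth $D$ has *slots* $\Omega=\{0,1\}^D$. A *$k$-cell* is the set of slots with given first $k$ bits. We write $\oplus$ for bitwise addition modulo two and let $g_k=0^k1^{D-k}$.

The pattern consists of finitely many transmitters and receivers, a price function $y_v:\Omega\to[0,1]$ for each port $v$, a set of jobs, and a nonempty set of anchors. A *job* $(t,r,k,\omega)$ has a level $1\le k<D$. It *occupies* slot $\omega$ at transmitter $t$ and slot $\omega\oplus g_k$ at receiver $r$. An *anchor* is a transmitter-receiver pair. We require:

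- **(P1)** No slot of a port is occupied by two jobs.
- **(P2)** For a job $(t,r,k,\omega)$, we have $y_t+y_r\ge1$ on the whole $k$-cell of $\omega$. For an anchor $(t,r)$, we have $y_t+y_r\ge1$ on all of $\Omega$.
- **(P3)** The anchors are disjoint. Every job has an end that is in no anchor. All jobs between the same two ports have the same level.

Let $A$ be the number of anchors, let $J$ be the number of jobs divided by $2^D$, and let $Y=2^{-D}\sum_{v,\omega}y_v(\omega)$.

### B. A Pattern from Random Walks

**Lemma 1.** *For every integer $n\ge2$, there is a pattern with $Y=(n+1)A$ and $J\ge2Y-5A/n$.*

*Proof.* Let $K=n^2$ and $N=2K$. Consider the simple random walk on $\{0,\dots,N\}$ that is absorbed at $0$ and $N$. Let $T_i$ be its hitting time of $i$, and let $\Pr_a$ refer to the walk started at $a$. By the gambler's ruin formula, $\Pr_a[T_i<\infty]=a/i$ for $a\le i$. Choose $k_0\ge1$ such that $\Pr_1[T_j\le k_0]\ge1/(2j)$ for all $2\le j<K$. The depth $D$ is chosen at the end.

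*Ports and prices.* On each side, create a port $(b,\sigma,u)$ for all $0\le b<D$, $\sigma\in\Omega$ and $0\le u\le n^3$. The port is *central* if $u=0$, and *ordinary* otherwise.

In slot $\omega$, the port follows a walk with steps $1,\dots,D$. It starts at $K$ if it is central and at $1$ otherwise, and it rests during the first $b$ steps. In a step $k>b$, unless absorbed, it moves up if $\sigma_k=\omega_k$ and down otherwise. Its price in $\omega$ is its final position divided by $N$.

The anchors pair each transmitter $(b,\sigma,0)$ with the receiver $(b,\bar\sigma,0)$, where the bar denotes the complement. Their walks are mirror images, so their prices always sum to $1$. We have $A=D2^D$. The mean final position of a walk is its starting position, so
$$Y=2D2^D(K+n^3)/N=(n+1)A .$$

*Partners.* A height $i\le N$ with $i\ne N-1$ is *usable* for an ordinary port if $i\ge K+1$, and for a central port if $i\ge K+n$.

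Fix a side, a level $k_0\le k<D$, a $k$-cell $Q$, a suffix $\pi\in\{0,1\}^{D-k}$, and a height $K<i\le N-2$. Put $j=N-i$. The cell $Q$ determines the first $k$ steps of every walk, so we can define two sets:

- *High* contains the ports on the fixed side whose $\sigma$ ends in $\pi$, for which $i$ is usable, and which first reach $i$ in step $k$.
- *Low* contains the ordinary ports on the other side whose $\sigma$ ends in $\bar\pi$, and which first reach $j$ in step $k$.

Summing over $b$ and the first $k$ bits of $\sigma$ gives
$$|\mathit{Low}|=2^kn^3\Pr\nolimits_1[T_j\le k],$$
$$|\mathit{High}|=2^k\big(n^3\Pr\nolimits_1[T_i\le k]+\mathbf 1_{i\ge K+n}\Pr\nolimits_K[T_i\le k]\big).$$

By the strong Markov property, $\Pr_1[T_i\le k]\le(j/i)\Pr_1[T_j\le k]$. If $i\ge K+n$, then moreover $i-j\ge2n$, and hence
$$n^3\Pr\nolimits_1[T_j\le k]\cdot\frac{i-j}{i}\ \ge\ \frac{n^3}{2K}\cdot\frac{2n}{i}=\frac Ki\ \ge\ \Pr\nolimits_K[T_i\le k].$$
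Thus $|\mathit{High}|\le|\mathit{Low}|$ in both cases. Fix an injection that gives every port in *High* a *partner* in *Low*.

*Jobs.* Call $(v,\omega)$ *eligible* if the maximum $i$ of the walk of $v$ in $\omega$ is usable and is first reached in a step $k$ with $k_0\le k<D$. For each eligible pair, create a level-$k$ job that occupies $\omega$ at $v$ and $\omega\oplus g_k$ at a port $v'$ on the other side. If $i\le N-2$, then $v'$ is the partner of $v$ for the $k$-cell of $\omega$. If $i=N$, then $v'$ is a new port with price $0$, used by this job only.

If $i=N$, then $y_v=1$ on the whole cell, and the job violates none of the requirements. We check them for $i\le N-2$.

For (P1), consider $v'$ in slot $\omega\oplus g_k$. After step $k$, both its bits and the bits of the slot are complemented. It therefore makes the same moves as $v$ makes in $\omega$, until $v'$ is absorbed at $0$. Since $v$ never exceeds $i$, the maximum of $v'$ is $j<K$, first reached in step $k$. So the pair $(v',\omega\oplus g_k)$ is not eligible. It determines $k$, $j$, $Q$ and $\pi$, and then $(v,\omega)$ by injectivity.

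For (P2), take any slot in the cell. After step $k$, the two positions sum to $N$, and all later moves are opposite. The prices therefore sum to $1$.

For (P3), note that $v'$ is not central. Both ports move up in step $k$, so $k$ is the last index at which their strings $\sigma$ agree. The two ports thus determine the level.

*Counting.* Let $D\to\infty$. For $k_0\le b\le D-\sqrt D$, the walk is absorbed before step $D$ with probability $1-o(1)$. The fraction of eligible pairs therefore tends to the probability that the maximum of the untruncated walk is usable. Hence
$$\frac{J}{2A}\ \longrightarrow\ \frac{n^3}{K+1}+\frac K{K+n}-\frac{n^3+K}{N(N-1)} .$$
This limit equals
$$n+1-\frac n{n^2+1}-\frac1{n+1}-\frac{n+1}{4n^2-2}\ >\ n+1-\frac5{2n},$$
so every sufficiently large $D$ works. ∎

### C. Time, Channels and Clocks

Fix a pattern from Lemma 1, integers $m,\rho\ge1$, and $0<\delta\le1/16$. The ratio that we prove will be proportional to $\rho$.

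Each level $0\le k<D$ has integer parameters $H_k$ and $L_k$, and its own set of *channels*
$$C_k=\{1,\dots,H_k\}\times\{0,1\}^{L_k}.$$
We set $H_0=\rho$ and $L_0=18m$. For $k\ge1$ we set $H_k=H$ and $L_k=L$. The integers $H$ and $L$, and a further integer $M$, satisfy
$$H\ge\rho\,2^DJ\,|C_0|,\qquad L\ge9m2^D/\delta,\qquad M\ge H/\delta .$$

*Time.* A $D$-block is one unit step. For $k=D-1,\dots,0$:

- a *$k$-phase* consists of two consecutive $(k+1)$-blocks;
- a *$k$-round* consists of $L_k$ consecutive $k$-phases;
- a *$k$-block* consists of $M$ consecutive $k$-rounds.

All packets arrive during a single $0$-block $[0,Z)$. Let $\lambda_k$ be the length of a $k$-phase, which is a multiple of $2^{D-k}$. Define
$$d_0=L_0\lambda_0,\qquad d_k=L_k\lambda_k/2^{D-k}\quad(k\ge1).$$

*Open channels.* Every $k$-round has an independent, uniformly random *winner* in $C_k$. A channel is *open* in the $i$-th phase of the round if its first component and its first $i$ bits agree with those of the winner. Otherwise it is *closed*. The winner is thus open for the whole round, while the open set halves in each phase. Let $O_k(\tau)$ be the set of open level-$k$ channels at time $\tau$.

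*Clocks.* Define $\omega(\tau)\in\Omega$ by letting bit $k+1$ indicate which half of its $k$-phase contains $\tau$. A *label* $x$ assigns a bit $x_c$ to every channel $c$ of levels $1,\dots,D-1$. Let $X$ be the set of labels, and let $x^c$ be $x$ with bit $c$ flipped. The *clock* of $x$ is
$$\omega_x(\tau)=\omega(\tau)\oplus\bigoplus_{k\ge1}\ \bigoplus_{c\in O_k(\tau)}x_c\,g_k .$$

**Lemma 2.** *For every label $x$ and every choice of winners:*

*(a) The clock $\omega_x$ stays in one $k$-cell during each $k$-block. In each $k$-phase, it spends time $\lambda_k/2^{D-k}$ in every slot of this cell.*

*(b) For $k\ge1$ and $c\in C_k$, we have $\omega_{x^c}=\omega_x\oplus g_k$ while $c$ is open, and $\omega_{x^c}=\omega_x$ while $c$ is closed.*

*Proof.* The first $k$ bits of $\omega_x$ depend only on the first $k$ bits of $\omega(\tau)$ and on $O_1,\dots,O_{k-1}$. All of these are constant in a $k$-block. In a $k$-phase, $O_k$ is constant as well, so bit $k+1$ of $\omega_x$ differs between the two halves of the phase. Downward induction on $k$ gives (a). Part (b) follows from the definition. ∎

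### D. Network and Packets

We call the level-$0$ channels *planes*. The network has a port $(v,x,f)$ for every port $v$ of the pattern, every label $x$ and every plane $f$. For all $x$ and $f$, it has the following edges:

- If a level-$k$ job joins $t$ and $r$, then $(t,x,f)$ is joined to $(r,x^c,f)$ for every $c\in C_k$, with delay $d_k$.
- If $(t,r)$ is an anchor, then $(t,x,f)$ is joined to $(r,x,f)$, with delay $d_0$.

If $t$ is in no anchor, every $(t,x,f)$ has its own source. Otherwise, the copies of $t$ with the same label share a source. If $r$ is in no anchor, its copies in the same plane share a destination. Otherwise, all copies of $r$ share one destination.

Packets arrive as follows.

- **Level $0$.** At the start of each $0$-round, one packet of weight $H/\rho$ arrives for every anchor $(t,r)$ and label $x$. It goes from the source of the ports $(t,x,\cdot)$ to the destination of the copies of $r$.
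- **Level $k\ge1$.** At the start of each $k$-round, one packet of weight $1$ arrives for every closed plane $f$, label $x$, and job $(t,r,k,\omega)$ such that $\omega$ lies in the current $k$-cell of $\omega_x$. It goes from the source of $(t,x,f)$ to the destination of $(r,x,f)$.

By (P3), a level-$0$ packet can use exactly the edges from $(t,x,f)$ to $(r,x,f)$ with $f\in C_0$. For a level-$k$ packet, the source or the destination is confined to plane $f$. Again by (P3), it can use exactly the edges from $(t,x,f)$ to $(r,x^c,f)$ with $c\in C_k$.

So for every $k\ge0$, a level-$k$ packet has weight $H/H_k$, needs work $d_k$, and has one edge for each channel in $C_k$.

The total work at level $0$ is $W=A|X|Z$. Let $U$ be $|X|$ times the integral over $[0,Z)$ of the number of closed planes. This quantity does not depend on the winners, and
$$0<U\le|C_0|\,W/A. \tag{1}$$
By Lemma 2(a), each job generates work $\lambda_0/2^D$ per $0$-phase, label and closed plane. The total work at levels $k\ge1$ is therefore $JU$.

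## IV. Competitive Analysis

We bound OPT for every choice of winners, and ALG in expectation. Throughout, $s\le3$.

### A. Cost of OPT

**Lemma 3.** *There is a speed-$1$ schedule in which the level-$0$ packets cost at most $HW/\rho$ and all other packets cost at most $2^DJU$. In particular, $\mathrm{OPT}\le2HW/\rho$.*

*Proof.* We send every packet within the round in which it arrives, over the edge of that round's winner.

A level-$0$ packet is sent during the entire round. The winning plane is open throughout the round, so it carries no other packets. The anchors are disjoint, so there is no conflict.

A packet of job $(t,r,k,\omega)$ and label $x$ is sent whenever $\omega_x(\tau)=\omega$. By Lemma 2(a), this happens for exactly $d_k$ steps of the round. The winner is open, so by Lemma 2(b) the clock of the receiver then shows $\omega\oplus g_k$. Hence each end is used only while its own clock shows the slot that the job occupies there. By (P1), the port and the time determine the job. Together with the winner, they also determine the packet. The schedule is therefore feasible.

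A $0$-round has length $d_0$, and a $k$-round has length at most $2^Dd_k$. This gives the two cost bounds. By (1) and the choice of $H$, we have $2^DJU\le HW/\rho$. ∎

### B. Cost of ALG

The *window* of a level-$k$ packet consists of the $H_k$ consecutive $k$-rounds that start at its arrival. The packet is *good* if its window lies in one $k$-block. Packets arrive in the same way in every round of a block. Good packets thus carry a fraction at least $1-H_k/M\ge1-\delta$ of the work of each level.

For a good packet $p$, let $F_p$ be the work that ALG does on $p$ inside the window, over edges whose channel is open at that moment.

**Lemma 4.** *Let ALG be $m$-path, and condition on the arrival of a good level-$k$ packet $p$. Then $\mathbb E[F_p]\le d_0/2$ if $k=0$, and $\mathbb E[F_p]\le\delta d_k$ if $k\ge1$.*

*Proof.* Fix the coins of ALG and the winners of all other levels. Reveal the sets $O_k$ one phase at a time. The sets revealed up to a phase determine all arrivals before the end of that phase, and hence the schedule until then.

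Order the edges used for $p$ by the first phase in which they carry work of $p$, breaking ties in a fixed way. Consider the $\ell$-th edge, if it exists, and condition on everything revealed up to its first phase. This fixes its channel $c$. The unrevealed bits of the current winner and all later winners remain independent and uniform.

Within the current round, $c$ is open $i\ge0$ phases later with probability at most $2^{-i}$. In each later round, the expected number of phases in which $c$ is open is at most $\sum_{i\ge1}2^{-i}/H_k=1/H_k$. From its first use until the window ends, $c$ is therefore open for at most $3$ phases in expectation.

An edge carries at most $s\lambda_k\le3\lambda_k$ work per phase. Summing over $\ell\le m$ gives $\mathbb E[F_p]\le9m\lambda_k$. The choices of $L_0$ and $L$ complete the proof. ∎

**Lemma 5.** *Every $m$-path algorithm with speed $s$ satisfies*
$$\mathbb E[\mathrm{ALG}]\ \ge\ H\Big(\frac{1-\delta}{2}\,W+\big((1-2\delta)J-sY\big)\,U\Big).$$

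*Proof.* Give port $(v,x,f)$ the price $y_v(\omega_x(\tau))$ at those times $\tau<Z$ when $f$ is closed, and the price $0$ at all other times. By Lemma 2(a), the prices of all ports integrate to $YU$.

Charge each unit of work a *toll* equal to $H$ times the sum of the current prices at its two ends. Every port works at rate at most $s$, so the tolls total at most $HsYU$.

Consider a unit of work on a good level-$k$ packet $p$ that is not counted in $F_p$. We claim that its latency cost and its toll sum to at least $H$.

If it is sent after the window, its latency cost is at least
$$\frac{H/H_k}{d_k}\cdot H_kL_k\lambda_k\ \ge\ H .$$

Otherwise it is sent inside the window over a closed channel. If $k=0$, the plane is closed and both ends have the same label. If $k\ge1$, the plane is closed throughout the block. By Lemma 2, both ends then have the same clock, and this clock lies in the cell of the job. In both cases, (P2) shows that the toll is at least $H$.

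Writing $d_p$ for the work of $p$, we obtain
$$\mathrm{ALG}+HsYU\ \ge\ H\sum_{p\text{ good}}(d_p-F_p).$$
Take expectations, apply Lemma 4, and use $(1-\delta)^2\ge1-2\delta$. ∎

### C. ALG-to-OPT Ratio

**Theorem 1.** *Let $m\ge1$ and $0<\varepsilon\le2^{-36m-12}$. Every randomized $m$-path online algorithm with speed $2+\varepsilon$ has competitive ratio at least*
$$\frac{2^{-18m-10}}{\sqrt\varepsilon}.$$
*With speed at most $2$, its competitive ratio is unbounded. Both statements hold for inputs with only two distinct weights.*

*Proof.* Given $\rho$, take the pattern of Lemma 1 with
$$n=64\,|C_0|=2^{18m+6}\rho,$$
and let $\delta=1/(4n^2)$. Suppose that $s\le2+1/n^2$. Then
$$(1-2\delta)J-sY\ \ge\ -\Big(\frac5n+\frac{2(n+1)}{n^2}\Big)A\ \ge\ -\frac{8A}n .$$
Lemma 5 and (1) give
$$\mathbb E[\mathrm{ALG}]\ \ge\ HW\Big(\frac38-\frac{8|C_0|}n\Big)=\frac{HW}4 .$$
For some fixed choice of winners, the same bound holds with the expectation taken only over the coins of ALG. By Lemma 3, the ratio on this input is at least $\rho/8$.

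If $s\le2$, every $\rho$ is allowed. If $s=2+\varepsilon$, take $\rho=\lfloor2^{-18m-6}/\sqrt\varepsilon\rfloor\ge2^{-18m-7}/\sqrt\varepsilon$. ∎

Together with the upper bound of [1], this shows that $m$-path algorithms can achieve a bounded ratio exactly when the speedup exceeds $2$.

### D. Unit Weights and Unit Delays

**Theorem 2.**

*(a) For every $m\ge1$ and $s<2$, every randomized $m$-path algorithm with speed $s$ has unbounded ratio on inputs with unit weights.*

*(b) For $0<\varepsilon\le2^{-16}$, every randomized immediate-dispatch algorithm with speed $2+\varepsilon$ has ratio at least $2^{-13}/\sqrt\varepsilon$ on networks with unit delays and general packet weights.*

*Proof.* (a) Set $\rho=1$ and omit the level-$0$ packets. Since $J/Y\ge2-5/n^2$, we can fix $n$ and $\delta$ so that $\gamma=(1-2\delta)J-sY$ is positive. The proofs of Lemmas 3 and 5 give $\mathrm{OPT}\le2^DJU$ and $\mathbb E[\mathrm{ALG}]\ge H\gamma U$. The pattern does not depend on $H$, so the ratio tends to infinity with $H$.

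(b) Take $m=1$ and make three changes to the construction.

1. Set $L_0=L$. Use channel sets of sizes $|C_0|=4\rho$ and $|C_k|=\lceil2H/\delta\rceil$ for $k\ge1$. In each round, only the winner is open.
2. Give all edges delay $1$. Replace each level-$k$ packet $p$ by a *bundle* of $d_k$ packets of weight $w_p/d_k$.
3. Omit the bundles of the first round of every block. Release each other bundle one step before its round, and add this step to its window.

The schedule of Lemma 3 remains feasible, and its cost bound at most doubles. In every block, $M-H_k$ rounds still give good bundles, and their windows lie in that block.

The arrivals up to any time depend only on the open sets up to that time. The edges chosen for a bundle are therefore independent of the winners of its $H_k$ rounds. Each of its packets is assigned to one of these winners with probability at most $H_k/|C_k|$. In the added step, the bundle has one open edge, which carries work at most $3$. So a good bundle satisfies
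$$\mathbb E[F_p]\le3+d_kH_k/|C_k| .$$
Since $d_k\ge L\ge6/\delta$, both bounds of Lemma 4 hold, and Lemma 5 follows as before.

Repeating the proof of Theorem 1 with $n=64|C_0|=256\rho$ gives the ratio $\rho/16$. Take $\rho=\lfloor2^{-8}/\sqrt\varepsilon\rfloor$. ∎

### E. The Remaining Gap

At speed $2+\varepsilon$, our argument turns a pattern into a lower bound of order $A/((2+\varepsilon)Y-J)$. The next lemma shows that no other pattern improves the exponent.

**Lemma 6.** *Every pattern satisfies $J\le2Y-A^2/(44Y)$. Consequently, $(2+\varepsilon)Y-J\ge A\sqrt{\varepsilon/11}$.*

*Proof.* By (P2) and (P3), $Y\ge A$. Let $\eta=A/(22Y)$, and let $\theta$ be uniform on $\{1/2-\eta,\,1/2+\eta\}$. For $h\in[0,1]$, let $S_{v,h}=\{\omega:y_v(\omega)>h\}$, and let $q_{v,h}$ be its density in $\Omega$. Then $\sum_v\int_0^1q_{v,h}\,dh=Y$.

For all but finitely many $h$, the sets $S_{t,h}$ and $S_{r,1-h}$ cover the cell of any job between $t$ and $r$. So the first set has density at least $\theta$ in this cell, or the second has density at least $1-\theta$. Charge the job to the slot that it occupies at the corresponding port.

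The maximal cells in which $S_{v,h}$ has density at least $\theta$ are disjoint. They therefore cover at most a fraction $\min(q_{v,h}/\theta,1)$ of $\Omega$. By (P1) and the symmetry between $\theta$ and $1-\theta$,
$$J\le\sum_v\int_0^1\mathbb E_\theta\big[\min(q_{v,h}/\theta,1)\big]\,dh .$$

The integrand is at most $(2+11\eta^2)q_{v,h}$. If $q_{v,h}\ge1/2$, the truncation at $1$ lowers this bound by at least $\eta$. For every anchor $(t,r)$ and almost every $h$, one of $q_{t,h}$ and $q_{r,1-h}$ is at least $1/2$. Hence $J\le(2+11\eta^2)Y-\eta A$, which is the first claim. The second follows from the inequality of arithmetic and geometric means. ∎

Finally, we determine the ratio of the algorithm of [1], in the convention of that paper. The algorithm assigns an arriving packet to an edge $e$ and cuts it into $d(e)$ chunks of weight $w_p/d(e)$. In each step, its scheduler builds a matching greedily from the pending chunks, in order of decreasing weight.

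**Theorem 3.** *For $0<\varepsilon\le1$, this scheduler combined with any deterministic immediate dispatcher has ratio at least $1/(30\varepsilon)$ against the benchmark with speed $1/(2+\varepsilon)$.*

*Proof.* Let $s=2+\varepsilon$, $q=\lfloor2/\varepsilon\rfloor$ and $B=2q+1$. One source and one destination are joined by two disjoint edges $(t_1,r_1)$ and $(t_2,r_2)$ of delay $B$. Each of these four ports also has a unit-delay *side edge* to a new port, which has its own source or destination.

A packet of weight $B$ arrives in step $1$. Say that it is assigned to $(t_1,r_1)$. Its chunks have weight $1$. From step $2$ on, there are $q$ periods of $2q+2$ steps each. In each of the first $2q$ steps of a period, one packet of weight $2$ arrives, alternately for the side edge at $t_1$ and for the side edge at $r_1$.

Each of these packets is sent at once and blocks the large packet. Exactly two chunks of the large packet are therefore sent in period $\ell$, each with latency at least $2q\ell$. Hence $\mathrm{ALG}\ge2q^3$.

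The benchmark sends the large packet over $(t_2,r_2)$, at cost at most $(s+1)B^2\le36q^2$. It serves each side edge in order of arrival. Since $sq\le2q+2$, the packets of different periods do not delay one another. Each small packet has latency at most $\varepsilon q+s+1\le6$, so together they cost at most $24q^2$. The ratio is at least $q/30\ge1/(30\varepsilon)$. ∎

## V. Related Work

The closest work is that of Kulkarni, Schmid and Schmidt [1], whose model and upper bound we use. Our prices play the role of the port variables in their dual program, but we apply them to the online schedule.

For packets with prescribed routes, Dinitz and Moseley [2] give an $O(1/\varepsilon^2)$-competitive algorithm with speed $2+\varepsilon$. They also show that some augmentation is necessary. Jahanjou, Rajaraman and Stalfa [10] and Pa, Rajaraman and Stalfa [11] study response times under port constraints with augmented capacities. We know of no published lower bound for the two-tiered model that diverges as the speedup decreases to two.

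Chuang, Goel, McKeown and Prabhakar [3] show that exact emulation of a FIFO output-queued $N\times N$ switch needs speedup $2-1/N$. Like our patterns, their example exploits the difference between fitting traffic on each port and scheduling it jointly. It concerns exact departure times, whereas a competitive algorithm may lose any constant factor in latency. This is why we need nested time scales. We also need an offline schedule that is jointly feasible, which is why we use the second tier.

When a job needs only one machine, speed $1+\varepsilon$ suffices for ratio $O(1/\varepsilon)$ with immediate dispatch, even on unrelated machines [8]. Chen, Im and Petety [9] obtain constant ratios at speed $1+\varepsilon$ for a broader class of constraints. The speed lower bounds of Im, Kulkarni and Munagala [12] concern general packing constraints and unknown job sizes. In our instances, sizes are known and each transmission uses two ports.

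Several ingredients have precedents. Hiding a winner in a repeatedly halved set of candidates is a standard idea in online commitment problems; see Awerbuch, Azar, Fiat and Leighton [5]. Our labels are inspired by coordinate-based constructions of graphs with many large induced matchings [6], [7]. Prolonging a backlog with a stream of small jobs is a common device in lower bounds for flow time, used for example by Bansal and Chan [13] and by Lindermayr [14]. Lemma 6 uses the dyadic case of Doob's maximal inequality, and Lemma 1 rests on the tightness of that inequality for the simple random walk.

## VI. Conclusion

For algorithms that send each packet over a bounded number of links, the speedup $2+\varepsilon$ of [1] cannot be lowered to $2$, and the ratio cannot be improved beyond order $1/\sqrt\varepsilon$. This remains true with randomization, delayed routing decisions and continuous sharing of ports.

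It is open whether the ratio $O(1/\sqrt\varepsilon)$ is attainable. By Theorem 3, a better deterministic dispatcher alone will not achieve it. By Lemma 6, a better pattern alone will not refute it. It would also be useful to know how small the hard networks can be.

## References

[1] J. Kulkarni, S. Schmid, and P. Schmidt, "Scheduling opportunistic links in two-tiered reconfigurable datacenters," arXiv:2010.07920, 2020.

[2] M. Dinitz and B. Moseley, "Scheduling for weighted flow and completion times in reconfigurable networks," in *Proc. IEEE INFOCOM*, 2020.

[3] S.-T. Chuang, A. Goel, N. McKeown, and B. Prabhakar, "Matching output queueing with a combined input/output-queued switch," *IEEE J. Sel. Areas Commun.*, vol. 17, no. 6, 1999.

[4] M. Ghobadi et al., "ProjecToR: Agile reconfigurable data center interconnect," in *Proc. ACM SIGCOMM*, 2016.

[5] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," in *Proc. STOC*, 1996.

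[6] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. STOC*, 2002.

[7] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. SODA*, 2012.

[8] S. Anand, N. Garg, and A. Kumar, "Resource augmentation for weighted flow-time explained by dual fitting," in *Proc. SODA*, 2012.

[9] Q. Chen, S. Im, and A. Petety, "Online scheduling via gradient descent for weighted flow time minimization," arXiv:2409.03020, 2024.

[10] H. Jahanjou, R. Rajaraman, and D. Stalfa, "Scheduling flows on a switch to optimize response times," arXiv:2005.09724, 2020.

[11] S. Pa, R. Rajaraman, and D. Stalfa, "Improved bounds for scheduling flows under endpoint capacity constraints," arXiv:2111.08148, 2021.

[12] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, vol. 65, no. 1, 2018.

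[13] N. Bansal and H.-L. Chan, "Weighted flow time does not admit O(1)-competitive algorithms," in *Proc. SODA*, 2009.

[14] A. Lindermayr, "Weighted flow time does not admit constant-competitive randomized algorithms," arXiv:2611.30319, 2026.
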